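\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\expt}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Near-Optimal Scaling for\\
Reed-Solomon Polar Codes on\\
Large-Alphabet Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pfister and Urbanke showed that polar codes built from $q\times q$
Reed-Solomon kernels scale almost optimally on the $q$-ary erasure channel
when the prime power $q$ is large. Given $\gamma,\delta>0$ and a
sufficiently large $q$, at least a fraction
$1-\epsilon-O(N^{-1/2+\delta})$ of the $N=q^{n}$ effective channels have
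erasure rate at most $N^{-\gamma}$, where $\epsilon$ is the erasure
probability of the channel. We give a short proof of their quantitative
theorem, with the same constants and over its full range of parameters.
The work lies in bounding a sum of powers of binomial tails. We merge the
Chernoff bounds for the two tails and use one Chernoff parameter for every
term, which reduces the sum to a geometric series. The argument treats all
erasure rates at once and uses no divergence estimates or integrals.
\end{abstract}

\begin{IEEEkeywords}
Chernoff bound, erasure channel, finite-length scaling, Lyapunov function,
polar codes
\end{IEEEkeywords}

\section{Introduction}

A code of finite length $N$ has to give up some rate in order to be
reliable. On a non-trivial erasure channel, at a fixed block error
probability below $\frac12$, the smallest possible gap to capacity has order
$N^{-1/2}$~\cite{Strassen,PPV}. It is natural to ask how close a structured
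family of codes can come to this limit.

Ar{\i}kan's polar codes~\cite{Arikan} reach capacity with efficient encoding
and decoding, but their gap on the binary erasure channel (BEC) closes only
at a rate of about $N^{-0.276}$~\cite{HAU,MHU}. Pfister and
Urbanke~\cite{PU} found that the exponent can be brought arbitrarily close to
$\frac12$ on the $q$-ary erasure channel (QEC) if the kernel and the alphabet
grow together. Large random kernels were later shown to do the same on the
BEC~\cite{FHMV}, on binary symmetric memoryless channels~\cite{GRY}, and on
general discrete memoryless channels~\cite{WD}. Recently, near-optimal
scaling was also obtained for Reed-Muller codes of fixed rate on the BEC
under maximum a posteriori decoding~\cite{HKMU}.

This paper returns to the setting of~\cite{PU}. The codes are those of Mori
and Tanaka~\cite{MT10,MT14}, obtained from $n$ polarization steps with a
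$q\times q$ Reed-Solomon kernel over $\mathbb{F}_{q}$. Here $q$ is a prime
power and $N=q^{n}$. The one fact that we take from coding theory is their
recursion~\cite[Sec.~IV-A]{MT10}: a polarization step turns a QEC with
erasure rate $x$ into $q$ QECs with erasure rates
\begin{equation}
\psi_{i}(x)=\Pr\left(\mathrm{Bin}(q,x)>i\right),
\qquad i=0,1,\ldots,q-1,\label{eq:psi}
\end{equation}
where $\mathrm{Bin}(q,x)$ is a binomial random variable.

Our contribution is a simpler proof of the main theorem of that
paper~\cite[Thm.~6]{PU}, which appears below as
Theorem~\ref{thm:main}.\footnote{Numbered references to~\cite{PU}, and
comments on its proof, concern the arXiv version.} A standard Lyapunov
argument reduces the theorem to an estimate of
\begin{equation}
\sum_{i=0}^{q-1}\big(\psi_{i}(x)(1-\psi_{i}(x))\big)^{\beta}\label{eq:sum}
\end{equation}
for $\beta\in(0,\frac12]$ and all $x\in(0,1)$. In~\cite{PU}, symmetry is
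used to assume $x\geq\frac12$ and the sum is cut into four pieces. One piece
needs a case analysis in $x$. The others are compared with Gaussian
integrals through two different lower bounds on the Kullback-Leibler
divergence. The later analyses in~\cite{FHMV,WD} concern random
$\ell\times\ell$ kernels. They treat nearly perfect, nearly useless, and
intermediate channels separately, and they give contraction factors of the
form $\ell^{-1/2+O(\beta)}$. Theorem~\ref{thm:main} needs a factor of order
$q^{-1/2}$ for each fixed $\beta$.

We bound~\eqref{eq:sum} in one piece, using an inequality for integer-valued
random variables (Lemma~\ref{lem:tails}) that follows in a few lines from the
inequalities of Markov and Jensen. The binomial distribution enters this
bound only through its generating function.

Section~\ref{sec:process} carries out the Lyapunov reduction. That part is
due to~\cite{HAU,MHU,PU}, and we include it to make the paper
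self-contained. The new argument is in Section~\ref{sec:large}.

\section{The Polarization Process}\label{sec:process}

Fix $x\in[0,1]$ and set $X_{0}=x$ and $X_{n}=\psi_{I_{n}}(X_{n-1})$, where
$I_{1},I_{2},\ldots$ are independent and uniform on $\{0,\ldots,q-1\}$.
By~\eqref{eq:psi}, $X_{n}$ is distributed as the erasure rate of a uniformly
chosen effective channel at depth $n$. For $g\colon[0,1]\to\mathbb{R}$, write
\[
(T_{q}g)(x)\triangleq\frac{1}{q}\sum_{i=0}^{q-1}g(\psi_{i}(x)),
\]
so that $\expt[g(X_{n})]=\expt[(T_{q}g)(X_{n-1})]$. The tail-sum formula for
the mean gives
\begin{equation}
\frac{1}{q}\sum_{i=0}^{q-1}\psi_{i}(x)
=\frac{1}{q}\,\expt[\mathrm{Bin}(q,x)]=x,\label{eq:mean}
\end{equation}
and hence $\expt[X_{n}]=x$ for every $n$.

Throughout, $\beta\in(0,\frac12]$ and
\[
V(x)\triangleq(x(1-x))^{\beta}.
\]
This function is small only near $0$ and $1$. Thus, if $T_{q}$ contracts
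it, then few channels stay unpolarized.

\begin{lem}\label{lem:lyapunov}
If $T_{q}V\leq\lambda V$ on $[0,1]$, then every $\eta\in(0,1)$ satisfies
\begin{align*}
\Pr(\eta\leq X_{n}\leq1-\eta) & \leq\lambda^{n}\eta^{-\beta},\\
\Pr(X_{n}\geq\eta) & \leq\lambda^{n}\eta^{-\beta}+\frac{x}{1-\eta}.
\end{align*}
\end{lem}
\begin{IEEEproof}
By induction, $\expt[V(X_{n})]\leq\lambda^{n}V(x)\leq\lambda^{n}2^{-\beta}$.
If $\eta\leq y\leq1-\eta$, then $y$ and $1-y$ are both at least $\eta$ and one
of them is at least $\frac12$, so $V(y)\geq(\eta/2)^{\beta}$. Markov's
inequality for $V(X_{n})$ gives the first bound. For the second, add
$\Pr(X_{n}>1-\eta)\leq x/(1-\eta)$, which is Markov's inequality for $X_{n}$.
\end{IEEEproof}

\begin{defn}
The contraction factor of $V$ is
\[
\lambda_{q,\beta}\triangleq\sup_{0<x<1}\frac{(T_{q}V)(x)}{V(x)}.
\]
Both $V$ and $T_{q}V$ vanish at $0$ and $1$, so Lemma~\ref{lem:lyapunov}
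applies with any $\lambda\geq\lambda_{q,\beta}$.
\end{defn}

\begin{lem}\label{lem:lambda}
For all $q\geq2$ and $\beta\in(0,\frac12]$, we have
\begin{equation}
\lambda_{q,\beta}\leq\sqrt{e}\left(\sqrt{2}+\frac{1}{\sqrt{q\beta}}\right)
\frac{4^{\beta}}{\sqrt{q\beta}}\label{eq:new}
\end{equation}
and
\begin{equation}
\lambda_{q,\beta}\leq\frac{3\cdot4^{\beta}}{\sqrt{q\beta}}.\label{eq:old}
\end{equation}
\end{lem}
\begin{IEEEproof}
The proof is given in Section~\ref{subsec:proof}.
\end{IEEEproof}

Since $3\cdot4^{\beta}=6\cdot4^{\beta-1/2}$, the bound~\eqref{eq:old} is
exactly~\cite[Lem.~4]{PU}. The bound~\eqref{eq:new} is slightly smaller
whenever the right side of~\eqref{eq:old} is below $1$. We can now derive
the main theorem.

\begin{thm}[Pfister and Urbanke]\label{thm:main}
Consider the Reed-Solomon polar code of length $N=q^{n}$, with $n\geq1$, on a
QEC with erasure rate $x$. Let $\gamma>0$ and $\beta\in(0,\frac12]$, and put
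\[
\kappa\triangleq\gamma\beta-\frac{1}{2}
+\frac{\ln6-\frac{1}{2}\ln\beta+\left(\beta-\frac{1}{2}\right)\ln4}{\ln q}.
\]
Then
\begin{align*}
\Pr\left(N^{-\gamma}\leq X_{n}\leq1-N^{-\gamma}\right) & \leq N^{\kappa},\\
\Pr\left(X_{n}\geq N^{-\gamma}\right) & \leq N^{\kappa}+\frac{x}{1-N^{-\gamma}}.
\end{align*}
\end{thm}
\begin{IEEEproof}
By~\eqref{eq:old}, we may use Lemma~\ref{lem:lyapunov} with
$\lambda=6\cdot4^{\beta-1/2}/\sqrt{q\beta}$ and $\eta=N^{-\gamma}$. For these
values, $\lambda^{n}\eta^{-\beta}=N^{\gamma\beta+\ln\lambda/\ln q}=N^{\kappa}$.
\end{IEEEproof}

The statement in~\cite{PU} assumes $N^{-\gamma}\leq\frac34$, which forces
$n\geq1$, so all of its cases are covered. Near-optimal scaling follows by
taking $\beta$ small.

\begin{cor}\label{cor:scaling}
Given $\gamma,\delta>0$, there is a $q_{0}$ with the following property. For
every prime power $q\geq q_{0}$, every $n\geq1$, and every QEC erasure
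probability $\epsilon\in(0,1)$, at least a fraction
$1-\epsilon-5N^{-1/2+\delta}$ of the effective channels of the Reed-Solomon
polar code have erasure rate at most $N^{-\gamma}$.
\end{cor}
\begin{IEEEproof}
Raising $\gamma$ or lowering $\delta$ only strengthens the claim, so let
$\delta\leq\frac12\leq\gamma$. Take $\beta=\delta/(2\gamma)\leq\frac12$ and
$q_{0}=(36/\beta)^{1/\delta}$. For $q\geq q_{0}$, the bound~\eqref{eq:old}
gives $\lambda_{q,\beta}\leq6/\sqrt{q\beta}\leq q^{(\delta-1)/2}$.
Lemma~\ref{lem:lyapunov} with $x=\epsilon$ then yields
\begin{align*}
\Pr\left(X_{n}\geq N^{-\gamma}\right)
 & \leq N^{-1/2+\delta}+\epsilon+\frac{\epsilon N^{-\gamma}}{1-N^{-\gamma}}\\
 & \leq\epsilon+5N^{-1/2+\delta},
\end{align*}
where the last step uses $N^{-\gamma}\leq N^{-1/2}\leq\frac34$.
\end{IEEEproof}

\subsection{A Numerical Example}

\begin{example}
Take $q=1024$ and $\beta=\frac12$. The right side of~\eqref{eq:old} is about
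$0.265$, while~\eqref{eq:new} gives $\lambda_{q,\beta}<0.213$. By
Lemma~\ref{lem:lyapunov},
\[
\Pr(0.01\leq X_{n}\leq0.99)\leq10\cdot0.213^{n}\leq10N^{-0.223}.
\]
Neither constant should be expected to be sharp. The computation reported
in~\cite[Ex.~11]{PU} puts $\lambda_{1024,1/2}$ near $0.05$.
\end{example}

\section{Large-Alphabet Erasure Channels}\label{sec:large}

\subsection{Intuitive Approach}

This subsection only motivates the proof, and nothing later depends on it.
Let $B=\mathrm{Bin}(q,x)$ and $\sigma^{2}=qx(1-x)$. When $\sigma$ is large,
the $i$-th term of~\eqref{eq:sum} behaves roughly like
$\exp(-\beta(i-qx)^{2}/(2\sigma^{2}))$, so the sum has order
$\sigma/\sqrt{\beta}$. A geometric series with ratio $z^{\beta}$ has the same
order if $1-z$ is about $1/(\sigma\sqrt{\beta})$. One therefore expects to
lose only a constant factor by using a single Chernoff parameter $z$ for all
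$i$.

When $x$ tends to $0$ or $1$, the bound must also vanish as fast as
$\sigma^{2\beta}$. Here it helps that $B$ is an integer. The events
$\{B\leq i\}$ and $\{B\geq i+1\}$ are one unit apart, so the product of their
Chernoff bounds carries an extra factor $z$. This gives the required decay
if $z$ is proportional to $\sigma^{2}$. The choice $z=(s/(1+s))^{2}$, with
$s$ proportional to $\sigma\sqrt{\beta}$, meets both needs.

\subsection{Rigorous Approach}

The next lemma merges the two Chernoff bounds, so that we never have to
decide which tail is the smaller one.

\begin{lem}\label{lem:tails}
Let $B$ be a bounded integer-valued random variable, let $z\in(0,1)$, and put
$M\triangleq\expt[z^{B}]\,\expt[z^{-B}]$. Then
\[
\sum_{i\in\mathbb{Z}}V\big(\Pr(B>i)\big)\leq\frac{2(zM)^{\beta}}{1-z^{\beta}}.
\]
\end{lem}
\begin{IEEEproof}
Fix $i$ and let $p=\Pr(B\geq i+1)$. Markov's inequality gives
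\[
p\leq u\triangleq\expt[z^{i+1-B}],\qquad1-p\leq w\triangleq\expt[z^{B-i}].
\]
Since $uw=zM$, it follows that
\begin{equation}
p(1-p)(u+w)\leq p\,uw+(1-p)\,uw=zM.\label{eq:merge}
\end{equation}
With $D_{i}\triangleq\max\{B-i-1,\,i-B\}$, we obtain
\[
V(p)\stackrel{(a)}{\leq}(zM)^{\beta}\left(\expt[z^{-D_{i}}]\right)^{-\beta}
\stackrel{(b)}{\leq}(zM)^{\beta}\,\expt[z^{\beta D_{i}}],
\]
where $(a)$ combines~\eqref{eq:merge} with
$z^{-D_{i}}\leq z^{i+1-B}+z^{B-i}$ and $(b)$ is Jensen's inequality for the
convex function $t\mapsto t^{-\beta}$. Whatever the value of $B$, the
sequence $(D_{i})_{i\in\mathbb{Z}}$ reads $\ldots,2,1,0,0,1,2,\ldots$ and so
$\sum_{i}z^{\beta D_{i}}=2/(1-z^{\beta})$. Summing over $i$ proves the claim.
\end{IEEEproof}

\begin{rem}
The ingredients are classical. The bounds $u$ and $w$ are
Chernoff's~\cite{Chernoff}. The quantity $M$ equals $\expt[z^{B-B'}]$ for an
independent copy $B'$ of $B$, so the lemma is a relative of the
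symmetrization inequalities~\cite[Sec.~V.5]{Feller}. For $\beta=\frac12$, its
left side is the functional $\int\sqrt{F(1-F)}$ of the distribution function
$F$ of $B$, which is studied in~\cite{BL}. We do not know of an earlier
statement of the lemma itself.
\end{rem}

\subsection{Proof of Lemma~\ref{lem:lambda}}\label{subsec:proof}

Fix $x\in(0,1)$ and write $v=x(1-x)$. We apply Lemma~\ref{lem:tails} to
$B=\mathrm{Bin}(q,x)$ with
\[
z=\left(\frac{s}{1+s}\right)^{2},\qquad s=L\sqrt{4v},\qquad L=\sqrt{2q\beta}.
\]
Because $z^{-1/2}-z^{1/2}=\frac{1}{s}+\frac{1}{1+s}\leq\frac{2}{s}$, we have
\begin{align}
M & =(1-x+xz)^{q}\,(1-x+x/z)^{q}\nonumber\\
 & =\left(1+v\,(z^{-1/2}-z^{1/2})^{2}\right)^{q}\nonumber\\
 & \leq e^{4qv/s^{2}}=e^{1/(2\beta)}.\label{eq:M}
\end{align}
Therefore,
\begin{align*}
q\,(T_{q}V)(x)
 & \stackrel{(a)}{\leq}\frac{2\sqrt{e}\,z^{\beta}}{1-z^{\beta}}\\
 & \stackrel{(b)}{\leq}\frac{\sqrt{e}}{\beta}\,s^{2\beta}(1+s)^{1-2\beta}\\
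 & \stackrel{(c)}{\leq}\frac{\sqrt{e}}{\beta}\,(4v)^{\beta}(1+L).
\end{align*}
Here, $(a)$ is Lemma~\ref{lem:tails} together with~\eqref{eq:M}. Step $(b)$
uses Bernoulli's inequality
$z^{\beta}=(1-\frac{1}{1+s})^{2\beta}\leq1-\frac{2\beta}{1+s}$, which holds
because $0<2\beta\leq1$. Step $(c)$ uses $s\leq(1+L)\sqrt{4v}$ in the first
factor and $s\leq L$ in the second. Dividing by $qV(x)=qv^{\beta}$
gives~\eqref{eq:new}.

If $q\beta\geq9$, then~\eqref{eq:new} implies~\eqref{eq:old} because
\[
\sqrt{e}\left(\sqrt{2}+\tfrac13\right)<1.65\cdot1.75<3.
\]
If $q\beta<9$, then the right side of~\eqref{eq:old} exceeds $1$, whereas
$\lambda_{q,\beta}\leq1$ by~\eqref{eq:mean} and the concavity of $V$.
\hfill\IEEEQED

\begin{rem}
This proof also bypasses a faulty step in the arXiv version of~\cite{PU}.
There, the inequality $1-t+t\ln t\geq\frac12(1-t)^{2}$ is proved for
$t\in[0,1]$ in Lemma~15, but step $(c)$ of equation~(12) applies it for
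$t\geq2$, where it fails (e.g., $2\ln2-1<\frac12$). The argument above
confirms that Lemma~4 and Theorem~6 of~\cite{PU} hold as stated.
\end{rem}

\section{Conclusion}

We have reproved the finite-length scaling theorem of Pfister and Urbanke for
Reed-Solomon polar codes on the QEC, with its original constants. The
Lyapunov framework is unchanged. The estimate of the contraction factor, which
was the long part of the proof, now consists of one inequality for
integer-valued random variables and one explicit choice of its parameter.

For $\beta=\frac12$, the method gives
$\limsup_{q\to\infty}\sqrt{q}\,\lambda_{q,1/2}\leq4\sqrt{e}<6.6$. The Gaussian
heuristic in~\cite{PU} predicts that $\sqrt{q}\,\lambda_{q,1/2}$ increases to
about $1.6147$. We have not proved that prediction, and it would be
interesting to know whether it has a comparably short proof.

\end{document}
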